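# A SHORT PROOF OF A SHRINKING PROJECTION THEOREM FOR MIXED VARIATIONAL INEQUALITIES, MIXED EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang proved strong convergence of a shrinking projection method for monotone mixed variational inequalities, monotone mixed equilibrium problems and a uniformly closed family of hemi-relatively nonexpansive mappings having a common solution. Their setting is a uniformly smooth, strictly convex Banach space with the Kadec-Klee property. We give a short proof of their theorem. The images of the iterates under the duality mapping form a Cauchy sequence, and a single inequality forces all auxiliary sequences to share the limit of the iterates. The control condition $\liminf\alpha_n(1-\alpha_n)>0$ is weakened to $\limsup\alpha_n<1$.

**Keywords.** Shrinking projection method; Hemi-relatively nonexpansive mapping; Mixed equilibrium problem; Mixed variational inequality; Three-point identity.

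## 1. Introduction

Throughout, $E$ is a uniformly smooth and strictly convex real Banach space with the *Kadec-Klee property*: $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$ imply $z_n\to z$. The set $C\subset E$ is nonempty, closed and convex. The duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use these textbook facts (see [1]): $E$ is reflexive, $J$ is bijective and uniformly continuous on bounded sets, and $2J$ is the derivative of $\|\cdot\|^2$.

The Lyapunov functional

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2 \tag{1.1}$$

is continuous, is strictly convex and coercive in $x$, and vanishes exactly when $x=y$. Hence $\phi(\cdot,x)$ has a unique minimizer $\Pi_Kx$ on each nonempty closed convex set $K$. This is Alber's generalized projection [2].

A mapping $S:C\to E$ with fixed point set $F(S)\ne\emptyset$ is *hemi-relatively nonexpansive* if $\phi(w,Sx)\le\phi(w,x)$ for $w\in F(S)$ and $x\in C$. It is *relatively nonexpansive* if, in addition, $z_n\rightharpoonup p$ and $z_n-Sz_n\to0$ imply $p\in F(S)$. A family $\{S_n\}_{n\ge0}$ is *uniformly closed* if $z_n\to p$ in $C$ and $z_n-S_nz_n\to0$ imply $p\in\bigcap_{n\ge0}F(S_n)$.

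For $G:C\times C\to\mathbb R$, put $EP(G)=\{x\in C:G(x,q)\ge0\ \ \forall q\in C\}$. The standard hypotheses on $G$, which go back to Blum and Oettli [3], are that for all $x,y,z\in C$:

- $(A_1)$ $G(x,x)=0$;
- $(A_2)$ $G(x,y)+G(y,x)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}G(x+t(z-x),y)\le G(x,y)$;
- $(A_4)$ $G(x,\cdot)$ is convex and lower semicontinuous.

Given $A:C\to E^*$, $f:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, define

$$G_A(x,q)=\langle q-x,Ax\rangle+\varphi(q)-\varphi(x),\qquad G_f(x,q)=f(x,q)+\varphi(q)-\varphi(x).$$

The mixed variational inequality of Browder type has solution set $MVI(C,A)=EP(G_A)$. The mixed equilibrium problem has solution set $MEP(f)=EP(G_f)$.

Takahashi, Takeuchi and Kubota [4] introduced the shrinking projection method in Hilbert spaces in 2008. In the same year, Takahashi and Zembayashi [5] proved a Banach space version.

**Theorem TZ.** *Suppose that $E$ is also uniformly convex, $f$ satisfies $(A_1)$–$(A_4)$, $S:C\to C$ is relatively nonexpansive, and $F(S)\cap EP(f)\neq\emptyset$. Let $r_n\ge a>0$ and $\alpha_n\in[0,1]$, with $\liminf\alpha_n(1-\alpha_n)>0$. Starting from $x_0\in C_0=C$, let*

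$$\begin{cases}
y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JSx_n),\\
u_n\in C,\quad f(u_n,q)+\frac1{r_n}\langle q-u_n,Ju_n-Jy_n\rangle\ge0\quad\forall q\in C,\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{cases}$$

*Then $x_n\to\Pi_{F(S)\cap EP(f)}x_0$.*

In 2014, Wang and Zhang [6, Theorem 3.1] treated three countable systems at once, without uniform convexity.

**Theorem WZ.** *For $i,j\ge0$, let $A_i:C\to E^*$ be continuous and monotone and let $f_j$ satisfy $(A_1)$–$(A_4)$. Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and let $\{S_n\}$ be a uniformly closed family of hemi-relatively nonexpansive self-mappings of $C$. Suppose that*

$$\mathcal F=\bigcap_{n\ge0}F(S_n)\cap\bigcap_{i\ge0}MVI(C,A_i)\cap\bigcap_{j\ge0}MEP(f_j)\ne\emptyset. \tag{1.2}$$

*If $r_n\ge a>0$, $\alpha_n\in[0,1]$ and $\liminf\alpha_n(1-\alpha_n)>0$, then the iterates of scheme (3.1) below converge strongly to $\Pi_{\mathcal F}x_0$.*

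In a uniformly convex space, one can prove such theorems by showing that the iterates are Cauchy; see Qin, Cho and Kang [7] and, recently, Uba [8]. Without uniform convexity, Kimura and Takahashi [9] used the theorem of [10] on projections onto Mosco convergent sets. The proof in [6] instead runs a weak compactness argument for each of four sequences. Both [6] and [8] handle the averaging step with an inequality of Xu's type [11] for uniformly convex spaces.

In this paper, we prove Theorem WZ from two observations. First, the Cauchy argument needs no uniform convexity of $E$ if it is applied to $\{Jx_n\}$. Second, the three-point identity handles the averaging step just as it handles the two resolvent steps. The three estimates then add up to one inequality, (3.2), which controls the whole scheme. We assume no lemma of [6].

## 2. Preliminaries

The facts in this section are known in substance, and we include their proofs. Expanding (1.1) gives the three-point identity (cf. [2, 12]):

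$$\phi(q,x)=\phi(q,z)+\phi(z,x)+2\langle q-z,Jz-Jx\rangle. \tag{2.1}$$

The derivative of $\phi(\cdot,x)$ at $z$ is $2(Jz-Jx)$. Thus the minimizer $z=\Pi_Kx$ satisfies

$$\langle q-z,Jz-Jx\rangle\ge0\quad\forall q\in K. \tag{2.2}$$

Part (a) of the first lemma is the dual form of a result of Kamimura and Takahashi [13]. Part (b) is classical.

**Lemma 2.1.**

(a) *For each bounded $D\subset E$ and $\varepsilon>0$, there is $\delta>0$ such that $\|Jx-Jy\|\le\varepsilon$ whenever $x\in D$, $y\in E$ and $\phi(x,y)\le\delta$.*

(b) *$J^{-1}$ is norm-to-norm continuous.*

(c) *If $\phi(a_n,b_n)\to0$ and one of $\{a_n\}$, $\{b_n\}$ converges strongly to $p$, then so does the other.*

**Proof.** (a) Choose $t>0$ such that $\|J(x+h)-Jx\|\le\varepsilon/2$ for $x\in D$ and $\|h\|\le t$. By (2.1) with middle point $x+h$,

$$\phi(x,y)\ge2\langle h,Jy-J(x+h)\rangle\ge2\langle h,Jy-Jx\rangle-t\varepsilon.$$

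The supremum over $h$ gives $2t\|Jy-Jx\|\le\phi(x,y)+t\varepsilon$. Take $\delta=t\varepsilon$.

(b) Let $Jb_n\to Jp$. Then $\|b_n\|\to\|p\|$, and (2.1) gives $\phi(b_n,p)\le2\langle b_n-p,Jb_n-Jp\rangle\to0$. Since $\phi(\cdot,p)$ is weakly lower semicontinuous, $p$ is the only weak cluster point of the bounded sequence $\{b_n\}$. So $b_n\rightharpoonup p$, and the Kadec-Klee property gives $b_n\to p$.

(c) Both sequences are bounded by (1.1), so $Ja_n-Jb_n\to0$ by (a). Now use the continuity of $J$ and $J^{-1}$. □

Conditions $(A_1)$–$(A_4)$ are preserved when $h(q)-h(x)$ is added to $G(x,q)$, for any convex lower semicontinuous $h:C\to\mathbb R$. For $(A_3)$, this holds because $-h$ is upper semicontinuous. The conditions also hold for $\langle q-x,Ax\rangle$ when $A$ is continuous and monotone. Therefore $G_{A_i}$ and $G_{f_j}$ in Theorem WZ all satisfy $(A_1)$–$(A_4)$, and can be treated together, as in Zhang [14].

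For $x\in E$ and $r>0$, let $R_r^G(x)$ be the set of $z\in C$ such that

$$rG(z,q)+\langle q-z,Jz-Jx\rangle\ge0\quad\forall q\in C.$$

Part (a) of the next lemma is Minty's argument, in the form used in [3].

**Lemma 2.2.** *Let $G$ satisfy $(A_1)$–$(A_4)$.*

(a) *If $p\in C$ and $G(q,p)\le0$ for all $q\in C$, then $p\in EP(G)$.*

(b) *If $z\in R_r^G(x)$ and $w\in EP(G)$, then $\phi(w,z)+\phi(z,x)\le\phi(w,x)$.*

(c) *If $z_n\in R_{r_n}^G(b_n)$, $r_n\ge a>0$, $z_n\to p$ and $b_n\to p$, then $p\in EP(G)$.*

**Proof.** (a) For $q\in C$ and $q_t=p+t(q-p)$ with $0<t<1$,

$$0=G(q_t,q_t)\le tG(q_t,q)+(1-t)G(q_t,p)\le tG(q_t,q).$$

Hence $G(p,q)\ge0$ by $(A_3)$.

(b) By $(A_2)$, every $z\in R^G_r(x)$ satisfies

$$rG(q,z)\le\langle q-z,Jz-Jx\rangle\quad\forall q\in C. \tag{2.3}$$

For $q=w$ the left side is nonnegative, so (2.1) gives the claim.

(c) By $(A_4)$ and (2.3), $G(q,p)\le\liminf a^{-1}\|q-z_n\|\,\|Jz_n-Jb_n\|=0$ for all $q\in C$. Apply (a). □

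The last lemma is the existence result of Blum and Oettli [3]. Its only role is to show that the scheme can be run.

**Lemma 2.3.** *If $G$ satisfies $(A_1)$–$(A_4)$, then $R_r^G(x)\ne\emptyset$ for all $x\in E$ and $r>0$.*

**Proof.** The bifunction $H(z,q)=2rG(z,q)+\phi(q,x)-\phi(z,x)$ satisfies $(A_1)$–$(A_4)$. For $q\in C$, the set $K_q=\{z\in C:H(q,z)\le0\}$ is closed and convex. It is bounded, because $G(q,\cdot)$ has a continuous affine minorant and $\phi(\cdot,x)$ grows quadratically. So it is weakly compact.

Given $q_1,\dots,q_m\in C$, let $M$ be the matrix $(H(q_k,q_l))$. With $\lambda,\mu$ ranging over probability vectors, von Neumann's minimax theorem and $(A_2)$ give

$$\min_\lambda\max_\mu\mu^TM\lambda=\max_\mu\min_\lambda\mu^TM\lambda\le\max_\mu\mu^TM\mu\le0.$$

Thus $M\lambda\le0$ coordinatewise for some $\lambda$, and $\sum_l\lambda_lq_l\in\bigcap_kK_{q_k}$ by $(A_4)$. By compactness, some $z$ lies in every $K_q$. Lemma 2.2(a) gives $z\in EP(H)$. For $q\in C$ and $q_t=z+t(q-z)$ with $0<t<1$, it follows that

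$$0\le\frac{H(z,q_t)}{2t}\le rG(z,q)+\frac{\phi(q_t,x)-\phi(z,x)}{2t}.$$

Letting $t\downarrow0$ shows that $z\in R_r^G(x)$. □

## 3. Main results

**Theorem 3.1.** *Let $E$ be a uniformly smooth, strictly convex real Banach space with the Kadec-Klee property, and let $C\subset E$ be nonempty, closed and convex. For $i,j\ge0$, let $A_i:C\to E^*$ be continuous and monotone and let $f_j:C\times C\to\mathbb R$ satisfy $(A_1)$–$(A_4)$. Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $\{S_n\}_{n\ge0}$ be a uniformly closed family of hemi-relatively nonexpansive mappings from $C$ to $E$, and assume (1.2). Let $r_n\ge a>0$ and $\alpha_n\in[0,1]$, with $\limsup\alpha_n<1$. Starting from $x_0\in C_0=C$, define for $n\ge0$*

$$\begin{cases}
v_{n,i}\in C,\quad G_{A_i}(v_{n,i},q)+\frac1{r_n}\langle q-v_{n,i},Jv_{n,i}-Jx_n\rangle\ge0\quad\forall q\in C,\\[2pt]
y_{n,i}=\Pi_KJ^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JS_nv_{n,i}\big),\\[2pt]
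u_{n,i,j}\in C,\quad G_{f_j}(u_{n,i,j},q)+\frac1{r_n}\langle q-u_{n,i,j},Ju_{n,i,j}-Jy_{n,i}\rangle\ge0\quad\forall q\in C,\\[2pt]
C_{n+1}=\{z\in C_n:\sup_{i,j\ge0}\phi(z,u_{n,i,j})\le\phi(z,x_n)\},\\[2pt]
x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{cases} \tag{3.1}$$

*where $K=C$ or $K=E$. Then the scheme is well defined, $\mathcal F$ is closed and convex, and $x_n\to\Pi_{\mathcal F}x_0$ strongly.*

**Proof.** There are three steps.

**Step 1.** *The scheme is well defined, and each $C_n$ is closed, convex and contains $\mathcal F$.*

The set $C_0$ has these properties. Suppose that $C_n$ has them, so that $x_n=\Pi_{C_n}x_0$ is defined. The points $v_{n,i}$ and $u_{n,i,j}$ exist by Lemma 2.3. Fix $i,j$ and $w\in\mathcal F$. Write $v_n,y_n,u_n$ for $v_{n,i},y_{n,i},u_{n,i,j}$, and put $s_n=S_nv_n$. We have

$$\begin{aligned}
\phi(w,u_n)+\phi(u_n,y_n)&\le\phi(w,y_n),\\
\phi(w,y_n)+(1-\alpha_n)\phi(y_n,s_n)&\le\alpha_n\phi(w,x_n)+(1-\alpha_n)\phi(w,s_n),\\
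\phi(w,s_n)+\phi(v_n,x_n)&\le\phi(w,x_n).
\end{aligned}$$

The first line is Lemma 2.2(b). The third is Lemma 2.2(b) combined with $\phi(w,s_n)\le\phi(w,v_n)$. For the second, (2.1) with middle point $y_n$ shows that its right side equals

$$\phi(w,y_n)+\alpha_n\phi(y_n,x_n)+(1-\alpha_n)\phi(y_n,s_n)+2\big\langle w-y_n,\,Jy_n-\alpha_nJx_n-(1-\alpha_n)Js_n\big\rangle,$$

and the last term is nonnegative by (2.2). Adding the three lines with weights $1$, $1$ and $1-\alpha_n$ gives

$$\phi(u_n,y_n)+(1-\alpha_n)\big[\phi(y_n,s_n)+\phi(v_n,x_n)\big]\le\phi(w,x_n)-\phi(w,u_n). \tag{3.2}$$

The left side is nonnegative and $i,j$ are arbitrary, so $w\in C_{n+1}$. Each function $\phi(\cdot,u_{n,i,j})-\phi(\cdot,x_n)$ is continuous and affine, so $C_{n+1}$ is closed and convex.

**Step 2.** *$\{x_n\}$ converges strongly to a point $p\in\bigcap_nC_n$.*

By (2.1) and (2.2),

$$\phi(q,x_n)+\phi(x_n,x_0)\le\phi(q,x_0)\quad\forall q\in C_n. \tag{3.3}$$

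Taking $q\in\mathcal F$ shows that $\ell_n=\phi(x_n,x_0)$ is bounded, and hence so is $\{x_n\}$. Taking $q=x_m$ gives

$$0\le\phi(x_m,x_n)\le\ell_m-\ell_n\qquad(m\ge n).$$

Thus $\{\ell_n\}$ is nondecreasing and convergent, and $\{Jx_n\}$ is Cauchy in $E^*$ by Lemma 2.1(a). By Lemma 2.1(b), $\{x_n\}$ converges strongly to some $p$. The sets $C_n$ are closed and decreasing, so they all contain $p$.

**Step 3.** *$p\in\mathcal F$ and $p=\Pi_{\mathcal F}x_0$.*

Fix $i,j,w$ as in Step 1. Since $p\in C_{n+1}$, we have $\phi(p,u_n)\le\phi(p,x_n)\to0$. So $u_n\to p$ by Lemma 2.1(c), and the right side of (3.2) tends to $0$. Because $\limsup\alpha_n<1$,

$$\phi(u_n,y_n)\to0,\qquad\phi(y_n,s_n)\to0,\qquad\phi(v_n,x_n)\to0.$$

Lemma 2.1(c) gives, in turn, $y_n\to p$, $S_nv_n\to p$ and $v_n\to p$. Uniform closedness yields $p\in\bigcap_nF(S_n)$. Lemma 2.2(c), applied to the pairs $(v_n,x_n)$ and $(u_n,y_n)$, yields $p\in MVI(C,A_i)\cap MEP(f_j)$. Since $i,j$ are arbitrary, $p\in\mathcal F$.

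This also shows that $\mathcal F$ is closed and convex. Indeed, if the scheme starts at a point of the closed convex hull of $\mathcal F$, that point lies in every $C_n$ by Step 1. The iterates are then constant, so the point belongs to $\mathcal F$.

Finally, for any starting point, letting $n\to\infty$ in (3.3) gives $\phi(p,x_0)\le\phi(q,x_0)$ for all $q\in\mathcal F$. Hence $p=\Pi_{\mathcal F}x_0$. □

**Remark 3.2.** Theorem 3.1 contains Theorem WZ, since $1-\alpha_n\ge\alpha_n(1-\alpha_n)$. The notation of [6] is read as follows.

(1) In [6], the formula for $y_{n,i}$ applies $\Pi_C$ to an element of $E^*$, and [6, Lemma 2.8] identifies this operator with $J^{-1}$. It may therefore mean $\Pi_CJ^{-1}$ or $J^{-1}$. The cases $K=C$ and $K=E$ cover both meanings.

(2) The undefined function $\psi$ in the scheme of [6] is $\varphi$, as in the proof given there. The recursion starts at $n=0$.

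(3) The intersection in the definition of uniform closedness, printed in [6] from $n=1$, must include $n=0$. Otherwise take $E=C=\mathbb R$, $A_i=0$, $f_j=0$, $\varphi=0$, $\alpha_n=\frac12$, $S_0=0$ and $S_n=I$ for $n\ge1$. From $x_0=1$ one gets $x_n=\frac34$ for all $n\ge1$, whereas $\mathcal F=\{0\}$.

**Remark 3.3.** The proof is simpler than the earlier arguments in the following respects.

(1) It needs neither Xu's inequality nor a theorem on Mosco convergence. The estimates (3.2) and (3.3) both come from the identity (2.1). The Mosco approach of [9] does, however, cover Fréchet differentiable norms that are not uniformly smooth, which our argument does not.

(2) Weakly convergent sequences and the Kadec-Klee property occur only in Lemma 2.1(b). No subsequence is extracted in Steps 1–3, and the auxiliary sequences need no separate estimates.

(3) The variational inequalities and the equilibrium problems share one limit argument. Closedness and convexity of the individual solution sets are never needed.

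(4) Only continuity of $J^{-1}$ is used. The derivation of (3.12) in [6] invokes its uniform continuity on bounded sets, which would require $E$ to be uniformly convex.

## 4. Applications to maximal monotone operators

Let $B:E\to2^{E^*}$ be maximal monotone. Since $E$ is reflexive, smooth and strictly convex, Rockafellar's theorem [15] says that $J+rB$ is onto $E^*$ for each $r>0$. So for each $x\in E$ there is a point $z=J_rx$ with $(Jx-Jz)/r\in Bz$. It is unique because $J$ is strictly monotone.

The resolvent $J_r$ need not map $C$ into itself. Theorem 3.1 allows this, and so it yields [6, Theorem 4.3] under the weaker control condition.

**Theorem 4.1.** *Let $E,C,A_i,f_j,\varphi,\{r_n\},\{\alpha_n\}$ be as in Theorem 3.1. Let $B$ be maximal monotone, and suppose that*

$$\mathcal F=B^{-1}0\cap\bigcap_{i\ge0}MVI(C,A_i)\cap\bigcap_{j\ge0}MEP(f_j)\ne\emptyset.$$

*Then the iterates of (3.1) with $S_n=J_{r_n}|_C$ converge strongly to $\Pi_{\mathcal F}x_0$.*

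**Proof.** By the definition of the resolvent, $F(S_n)=C\cap B^{-1}0$. For $w$ in this set and $x\in C$, monotonicity gives $\langle w-S_nx,JS_nx-Jx\rangle\ge0$. Hence $\phi(w,S_nx)\le\phi(w,x)$ by (2.1).

Suppose that $z_n\to p$ in $C$ and $z_n-S_nz_n\to0$. Then $S_nz_n\to p$, and the elements $(Jz_n-JS_nz_n)/r_n\in BS_nz_n$ tend to $0$. The graph of a maximal monotone operator is closed, so $0\in Bp$. Thus $\{S_n\}$ is uniformly closed, and Theorem 3.1 applies. □
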